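# A Telescoping Proof for Projected Gradient Tracking With Different Constraint Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cheng, Liang, Fan, and Hong studied projected gradient tracking for strongly convex optimization over a fixed unbalanced graph, with compact convex local sets that share an interior point. For the squared error, they obtained the rate $O(\ln T/T)$, and $O(1/T)$ with an epoch scheme. In this article, we derive both rates from a single one-step inequality, in which the tracking and consensus errors telescope. As in their analysis, the graph is strongly connected and aperiodic. The algorithms and step-sizes are unchanged, the gradients need only be bounded, and the basic algorithm turns out to have rate $O(1/T)$ as well. Our explicit constant involves the gradient bound and the smallest stationary weight. Two examples show that the originally printed constants, which omit these quantities, are not valid in general.**

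***Index Terms*—Convergence rate, distributed optimization, gradient tracking, local constraints, telescoping, unbalanced graphs.**

## I. Introduction

In distributed optimization, agents minimize a sum of private objectives by communicating with their neighbors. Gradient tracking equips each agent with an estimate of the aggregate gradient. It converges linearly for smooth, strongly convex, unconstrained problems, including over unbalanced graphs [2], [3].

Different local constraint sets are harder to treat, because the projections can pull the agents apart. Such sets were considered in [4] and, for unbalanced graphs and convex objectives, in [5] and [6]. The recent rates in [7] concern a common set and an undirected graph. For strongly convex objectives, different sets, and unbalanced graphs, Cheng, Liang, Fan, and Hong [1] proposed two projected gradient tracking algorithms, with rates $O(\ln T/T)$ and $O(1/T)$. Theirs is the only earlier proof of these results known to us. It bounds the tracker, the consensus error, the increments, and the tracking error in turn, and sums the resulting double and triple convolutions. It then transfers convergence from an auxiliary feasible sequence to the iterates.

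In this article, we give a proof that needs none of these steps. The contributions are as follows.

1) We write the tracking error exactly as the increment of a bounded sequence. This leads to one inequality that holds for all positive step-sizes and requires bounded, rather than Lipschitz, gradients.
2) Under assumptions implied by those used in [1], we obtain both rates by summing this inequality. The first summation also removes the factor $\ln T$.
3) We show that the explicit constants printed in [1] need two corrections, and we recover the printed bounds once these are made.

Several ingredients come from earlier work. The weighted distance and the absorption of the projection residual appear in [1] and [5], and the interior-point device is from [4, Lemma 2]. Pu [8] expresses a tracker as the increment of a cumulative variable, and Liang, Luo, and Yuan [9] use telescoping of the tracking residual for unconstrained stochastic problems. Our Lemma 1 is in the same spirit, and is a deterministic form of the Poisson equation technique of stochastic approximation [10]. The final summations adapt centralized arguments [11]–[13]. What we add is the combination of these ideas in Lemma 3.

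Section II fixes the setting, and Section III states the algorithms and results. Section IV gives an example concerning the constants, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the all-ones vector in $\mathbb R^n$, and $\otimes$ for the Kronecker product. For $\mathbf x=\mathrm{col}\{\mathbf x_i\}_{i=1}^n$ with blocks $\mathbf x_i\in\mathbb R^m$, let

$$\|\mathbf x\|_\infty=\max_i\|\mathbf x_i\|,\qquad \omega(\mathbf x)=\max_{i,j}\|\mathbf x_i-\mathbf x_j\|.$$

The seminorm $\omega$ measures disagreement. The projection $P_{\mathcal Y}$ onto a nonempty closed convex set $\mathcal Y$ satisfies

$$\langle P_{\mathcal Y}(\mathbf a)-\mathbf a,\;P_{\mathcal Y}(\mathbf a)-\mathbf y\rangle\le0\qquad\forall\,\mathbf y\in\mathcal Y.\tag{1}$$

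### B. Graph Theory

The agents are the nodes $1,\dots,n$ of a fixed directed graph $\mathcal G$, in which an edge $(j,i)$ carries information from $j$ to $i$. For such an edge, $\phi_{ij}$ is the reciprocal of the in-degree of $i$, and $\psi_{ij}$ is the reciprocal of the out-degree of $j$. All other entries are zero. Thus $[\phi_{ij}]$ is row stochastic and $[\psi_{ij}]$ is column stochastic.

*Assumption 1:* $\mathcal G$ is strongly connected and aperiodic (one self-loop suffices for the latter).

By the Perron–Frobenius theorem for primitive matrices [14, Sec. 8.5], there are positive stochastic vectors with $\boldsymbol\pi^\top[\phi_{ij}]=\boldsymbol\pi^\top$ and $[\psi_{ij}]\mathbf u=\mathbf u$, and constants $\Gamma\ge1$ and $\gamma\in(0,1)$, such that

$$\|\Phi^t-\Pi\|\le\Gamma\gamma^t,\qquad\|\Psi^t-U\|\le\Gamma\gamma^t\qquad\forall\,t\ge0.\tag{2}$$

Here $\Phi=[\phi_{ij}]\otimes I_m$, $\Psi=[\psi_{ij}]\otimes I_m$, $\Pi=\mathbf 1\boldsymbol\pi^\top\otimes I_m$, and $U=\mathbf u\mathbf 1^\top\otimes I_m$. Aperiodicity is implicit in [1], whose theorems are stated in terms of the constants in (2). Put

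$$K=\frac{\Gamma}{1-\gamma},\qquad\kappa=\boldsymbol\pi^\top\mathbf u,\qquad p=\min_i\pi_i .$$

Let $\langle\mathbf x,\mathbf y\rangle_\pi=\sum_i\pi_i\langle\mathbf x_i,\mathbf y_i\rangle$, with norm $\|\cdot\|_\pi$. Then

$$\|\Phi\mathbf x\|_\pi\le\|\mathbf x\|_\pi\le\|\mathbf x\|_\infty\le\|\mathbf x\|\le\|\mathbf x\|_\pi/\sqrt p,\tag{3}$$

where the first inequality follows from Jensen's inequality and $\sum_i\pi_i\phi_{ij}=\pi_j$.

### C. Problem Formulation

Agent $i$ knows a function $f_i$ and a set $\mathcal X_i\subseteq\mathbb R^m$. The goal is to minimize $\sum_{i=1}^nf_i$ over $\mathcal X_o=\bigcap_i\mathcal X_i$.

*Assumption 2:* Each $\mathcal X_i$ is compact and convex, and $\mathcal X_o$ contains a closed ball with center $\mathbf x_o$ and radius $d>0$.

*Assumption 3:* Each $f_i$ is differentiable, with $\|\nabla f_i\|\le L$ on $\mathcal X_i$.

*Assumption 4:* Each $f_i$ is $\sigma$-strongly convex on $\mathcal X_i$, where $\sigma>0$. In particular,

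$$\langle\nabla f_i(\mathbf a)-\nabla f_i(\mathbf b),\mathbf a-\mathbf b\rangle\ge\sigma\|\mathbf a-\mathbf b\|^2\qquad\forall\,\mathbf a,\mathbf b\in\mathcal X_i.$$

In [1], the gradients are Lipschitz on the compact sets $\mathcal X_i$, which implies Assumption 3. Let $\mathbf x^*$ be the unique minimizer and $D=\max_i\operatorname{diam}\mathcal X_i$. Assumptions 2–4 give

$$2d\le D\le 2L/\sigma.\tag{4}$$

Write $\mathcal X=\prod_i\mathcal X_i$ and $\nabla f(\mathbf x)=\mathrm{col}\{\nabla f_i(\mathbf x_i)\}_{i=1}^n$. The iteration of [1] starts from $\mathbf x(1)\in\mathcal X$ and $\mathbf g(1)=-\nabla f(\mathbf x(1))$, and reads

$$\mathbf x(t+1)=P_{\mathcal X}\big(\Phi\mathbf x(t)+\alpha(t)\mathbf g(t)\big),\tag{5a}$$

$$\mathbf g(t+1)=\Psi\mathbf g(t)-\nabla f(\mathbf x(t+1))+\nabla f(\mathbf x(t)).\tag{5b}$$

Our results are expressed through

$$\mu=n\sigma\kappa,\qquad R=\frac{3KL}{\sigma\sqrt p}\left(\frac{K+1}{\kappa}+\frac{4D}{d}\right).\tag{6}$$

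## III. Algorithms and Convergence

In this section, we first explain why the constants must involve $L$. We then state the rates of the two algorithms of [1].

### A. Counterexample

Theorems 1 and 2 of [1] bound the squared error after $T$ iterations by

$$\frac{C_1+C_2\ln(T+1)}{T}+\frac{C_3^2\ln^2(T+1)}{T^2}\quad\text{and}\quad\frac{2C_5}{T^2}+\frac1T\Big(8C_6+\frac{2C_7}{\kappa\sigma}\Big),\tag{7}$$

respectively. The printed constants depend only on $n,\Gamma,\gamma,\kappa,\sigma,d$, the epoch parameter $T_0$, a Lipschitz constant $G_f$ of the gradients, and a bound $B_{\mathbf x}$ on $\|\mathbf x\|$ over $\mathcal X$. Their derivation uses $\|\nabla f_i\|\le2G_fB_{\mathbf x}$, which does not follow from the assumptions.

To see that this matters, take two agents on the complete graph with self-loops, and let

$$\mathcal X_1=[-1,0],\quad\mathcal X_2=[-1,1],\quad f_i(x)=\tfrac12(x-b)^2,\quad\mathbf x(1)=(0,1)^\top,$$

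with $b=T+1$. Then $\mathbf x^*=0$. For any step-sizes $\alpha(t)\ge1/T$, induction in (5) gives $\mathbf g_i(t)\ge T$ and $\mathbf x(t)=(0,1)^\top$. Both algorithms below use such step-sizes here, so their squared error is $1$. However, the constants in (7) do not depend on $b$, so both printed bounds fail for large $T$. This affects the constants but not the rates.

### B. Gradient Tracking With Projection

**Algorithm 1 ([1]).** Run (5) for $t=1,\dots,T-1$, and return $\mathbf x_{\rm av}(T)=\frac1T\sum_{t=1}^T\mathbf x(t)$.

*Theorem 1:* Suppose that Assumptions 1–4 hold and $\alpha(t)=\frac1{n\sigma\kappa t}$. For every $T\ge1$, Algorithm 1 satisfies

$$\|\mathbf x_{\rm av}(T)-\mathbf 1\otimes\mathbf x^*\|^2\le\frac{12nR^2}{T}.$$

In particular, the $O(\ln T/T)$ rate of [1, Th. 1] holds.

### C. Gradient Tracking With Epoch Scheme

**Algorithm 2 ([1]).** Choose $\mathbf x(1,1)\in\mathcal X$. For $k=1,\dots,\bar k$, start (5) from $\mathbf x(k,1)$ and $\mathbf g(k,1)=-\nabla f(\mathbf x(k,1))$ with the constant step-size $\alpha(k)$. Denote the iterates by $\mathbf x(k,\tau)$, and set $\mathbf x(k+1,1)=\frac1{T(k)}\sum_{\tau=1}^{T(k)}\mathbf x(k,\tau)$. Return $\mathbf x(\bar k+1,1)$.

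*Theorem 2:* Suppose that Assumptions 1–4 hold, $T(k)=4T_02^{k-1}$ is a positive integer for each $k$, and $\alpha(k)=\frac{2^{1-k}}{\kappa\sigma T_0}$. For every $\bar k\ge1$, with $T=\sum_{k=1}^{\bar k}T(k)$, Algorithm 2 satisfies

$$\|\mathbf x(\bar k+1,1)-\mathbf 1\otimes\mathbf x^*\|^2\le\frac{7n^2R^2}{T}+\frac{16T_0^2D^2}{T^2}.$$

*Remark 1:* Suppose, as the proof in [1] does, that $L=2G_fB_{\mathbf x}$ is admissible. This can always be arranged by enlarging $G_f$. Let $Q=\frac{KL}{\sigma}\big(\frac Dd+\frac{2K+1}{\kappa}\big)$, so that $R\le12Q/\sqrt p$. Since $D\le2B_{\mathbf x}$, the definitions in [1] give $C_0\ge n^2\sigma Q$ and $C_9\ge2n^2Q$, and hence

$$C_2\ge\frac{32C_0^2}{n\sigma^2}\ge32n^3Q^2,\qquad\frac{2C_7}{\kappa\sigma}\ge4C_9^2\ge16n^4Q^2,\qquad C_5\ge16T_0^2D^2.$$

Theorems 1 and 2 therefore imply both printed bounds (7) multiplied by $\max\{1,78/(n^2p)\}$. Section IV shows that an extra factor cannot be avoided when $p$ is very small.

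## IV. Illustrative Example

The constants of [1] contain no $p$ because the weights $\pi_i$ are omitted from the projection residual in [1, eq. (15)]. The following example shows that the first bound in (7) can fail even when $\|\nabla f_i\|\le2G_fB_{\mathbf x}$. It is not used in the proofs of the theorems.

For $n\ge3$, take the edges $(1,i)$ for all $i$ and $(i+1,i)$ for $i<n$. Then $\pi_{i+1}=\pi_i/2$, so $\pi_1\ge\frac12$ and $\pi_n\le2^{1-n}$. Every entry in the first column of $[\phi_{ij}]^n$ is at least $\frac12$. Every entry in the first row of $[\psi_{ij}]^n$ is at least $\frac1n$, because of the walk $i\to\cdots\to1\to n+1-i\to\cdots\to1$. Thus $u_1\ge\frac1n$, $u_i\ge u_1/n\ge n^{-2}$, and $\kappa\ge\frac1{2n}$.

By Doeblin's theorem [15, Ch. 2], these entrywise bounds put the $t$-step distributions of both chains within $\ell^1$-distance $2(1-\frac1n)^{\lfloor t/n\rfloor}$ of stationarity. Hence (2) holds with $\Gamma=4\sqrt n$ and $\gamma=1-n^{-2}$.

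Let $\mathcal X_i=[-1,1]$ for $i<n$, $\mathcal X_n=[-1,0]$, and $f_i(x)=\frac12(x-b)^2$ with $b=3n^3K$. Then $\mathbf x^*=0$. With $\sigma=1$, $d=\frac12$, $G_f=b$, and $B_{\mathbf x}=\sqrt n$, we have $|\nabla f_i|\le2G_fB_{\mathbf x}$, and $C_1,C_2,C_3$ are bounded by polynomials in $n$.

Start from $\mathbf x(1)=(1,\dots,1,0)^\top$. By linearity, $\mathbf g(t)=b\Psi^{t-1}\mathbf 1+\tilde{\mathbf g}(t)$, where $\tilde{\mathbf g}$ is the tracker for the functions $\frac12x^2$ along $\mathbf x(t)$. Lemma 1 in the Appendix gives $\|\tilde{\mathbf g}(t)\|_\infty\le3nK$, while $\Psi^{t-1}\mathbf 1\ge\Psi^{t-1}\mathbf u=\mathbf u$ entrywise. So $\mathbf g(t)\ge0$.

Consequently, $\mathbf x_i(t+1)\ge(\Phi\mathbf x(t))_i$ for $i<n$, and $\mathbf x_n(t+1)\ge(\Phi\mathbf x(t))_n-1$. This yields $\boldsymbol\pi^\top\mathbf x(t)\ge1-t\pi_n$. At $T=2^{n-2}$, we get $\|\mathbf x_{\rm av}(T)\|^2\ge\frac14$, whereas the first bound in (7) tends to zero as $n\to\infty$.

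## V. Conclusion

In this article, we reduced the analysis of both algorithms of [1] to one telescoping inequality. Under Assumptions 1–4, it gave squared error $O(1/T)$ with the original step-sizes, with or without epochs. We also showed by examples why the gradient bound and the smallest stationary weight enter the constant.

## Appendix

The plan is as follows. Lemma 1 replaces the tracker by the ideal direction $-U\nabla f$, up to a telescoping term. Lemma 2 shows that this direction points toward the solution, up to the disagreement $\omega$. Lemma 3 makes the disagreement telescope as well, and both theorems follow by summation.

Assumptions 1–4 hold throughout. Since $[\phi_{ij}]$ is row stochastic, we may translate the coordinates so that $\mathbf x^*=\mathbf 0$. Every $\mathcal X_i$ then contains $\mathbf 0$, and its points have norm at most $D$.

### A. Technical Lemmas

*Lemma 1:* Let $\mathbf x(t)$ be any sequence in $\mathcal X$, and let $\mathbf g(t)$ obey (5b) with $\mathbf g(1)=-\nabla f(\mathbf x(1))$. There are vectors $\mathbf h(t)$ with $\|\mathbf h(t)\|\le nKL$ such that

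$$\mathbf g(t)=-U\nabla f(\mathbf x(t))+\mathbf h(t)-\mathbf h(t+1).$$

*Proof:* Set $\mathbf h(t)=\sum_{s=1}^{t-1}(\Psi^{t-1-s}-U)\nabla f(\mathbf x(s))$. The norm bound follows from (2). Since $\Psi U=U$,

$$\mathbf h(t+1)=\Psi\mathbf h(t)+(I-U)\nabla f(\mathbf x(t)).\tag{8}$$

By (5b) and (8), the sequences $\mathbf g(t)+\nabla f(\mathbf x(t))$ and $(I-\Psi)\mathbf h(t)$ both solve

$$\mathbf z(1)=\mathbf 0,\qquad\mathbf z(t+1)=\Psi\mathbf z(t)+(I-\Psi)\nabla f(\mathbf x(t)).$$

Hence $\mathbf g(t)=\mathbf h(t)-\Psi\mathbf h(t)-\nabla f(\mathbf x(t))$, and (8) gives the claim. □

*Lemma 2:* For every $\mathbf x\in\mathcal X$,

$$\langle U\nabla f(\mathbf x),\mathbf x\rangle_\pi\ge\mu\|\mathbf x\|_\infty^2-\frac{4n\kappa LD}{d}\,\omega(\mathbf x).$$

*Proof:* Fix $j$ and write $\omega=\omega(\mathbf x)$. For each $i$, we have $d(\mathbf x_j-\mathbf x_i)=\omega\mathbf b_i$ for some $\|\mathbf b_i\|\le d$. By convexity,

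$$\frac{d\,\mathbf x_j+\omega\,\mathbf x_o}{d+\omega}=\frac{d\,\mathbf x_i+\omega(\mathbf x_o+\mathbf b_i)}{d+\omega}\in\mathcal X_i.$$

The point on the left thus lies in $\mathcal X_o$. By optimality of $\mathbf 0$, its inner product with $\sum_i\nabla f_i(\mathbf 0)$ is nonnegative, so

$$\Big\langle\sum_i\nabla f_i(\mathbf 0),\mathbf x_j\Big\rangle\ge-\frac{nLD}{d}\,\omega.\tag{9}$$

Next, Assumptions 3 and 4 and the bound $\|\mathbf x\|_\infty^2-\|\mathbf x_i\|^2\le2D\omega$ give

$$\langle\nabla f_i(\mathbf x_i)-\nabla f_i(\mathbf 0),\mathbf x_j\rangle\ge\sigma\|\mathbf x_i\|^2-2L\omega\ge\sigma\|\mathbf x\|_\infty^2-(2\sigma D+2L)\omega.$$

By (4), $2\sigma D+2L\le6L\le3LD/d$. Summing over $i$ and adding (9), we obtain

$$\Big\langle\sum_i\nabla f_i(\mathbf x_i),\mathbf x_j\Big\rangle\ge n\sigma\|\mathbf x\|_\infty^2-\frac{4nLD}{d}\,\omega.$$

Multiply by $\pi_ju_j$ and sum over $j$. □

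*Lemma 3:* Run (5) with any positive step-sizes, and let $V(t)=\|\mathbf x(t)\|_\pi^2$ and $W(t)=\|\mathbf x(t)\|_\infty^2$. There are numbers $e(t)\in[0,R^2]$ such that, for all $t\ge1$,

$$2W(t)\le\frac{V(t)-V(t+1)}{\mu\alpha(t)}+e(t)-e(t+1)+R^2\mu\alpha(t).\tag{10}$$

*Proof:* We omit the argument $t$, mark time $t+1$ by a superscript $+$, and put $\mathbf r=\mathbf x^+-\Phi\mathbf x$. Applying (1) in each block with $\mathbf y=\mathbf 0$ gives $\langle\mathbf r,\mathbf x^+\rangle_\pi\le\alpha\langle\mathbf g,\mathbf x^+\rangle_\pi$. Since $2\langle\mathbf r,\mathbf x^+\rangle_\pi=V^+-\|\Phi\mathbf x\|_\pi^2+\|\mathbf r\|_\pi^2$, it follows from (3) that

$$V^+\le V-\|\mathbf r\|_\pi^2+2\alpha\langle\mathbf g,\mathbf x^+\rangle_\pi.\tag{11}$$

With $\mathbf w=U\nabla f(\mathbf x)$, Lemma 1 yields the identity

$$\langle\mathbf g,\mathbf x^+\rangle_\pi=\langle\mathbf h,\mathbf x\rangle_\pi-\langle\mathbf h^+,\mathbf x^+\rangle_\pi-\langle\mathbf w,\mathbf x\rangle_\pi+\langle\mathbf h-\mathbf w,\mathbf x^+-\mathbf x\rangle_\pi.$$

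Here $\|\mathbf h-\mathbf w\|_\pi\le nL(K+1)$. Also $\|\mathbf x^+-\mathbf x\|_\pi\le\|\mathbf r\|_\pi+\omega(\mathbf x)$, because each block of $\Phi\mathbf x$ is an average of the blocks of $\mathbf x$. With $M=nL(K+1+4\kappa D/d)$, Lemma 2 therefore gives

$$\langle\mathbf g,\mathbf x^+\rangle_\pi\le\langle\mathbf h,\mathbf x\rangle_\pi-\langle\mathbf h^+,\mathbf x^+\rangle_\pi-\mu W+M\big(\omega(\mathbf x)+\|\mathbf r\|_\pi\big).\tag{12}$$

To handle $\omega(\mathbf x)$, we use the standard converse Lyapunov construction $N(\mathbf y)=\sum_{s\ge0}\omega(\Phi^s\mathbf y)$. By (2), $\omega(\Phi^s\mathbf y)=\omega((\Phi^s-\Pi)\mathbf y)\le2\Gamma\gamma^s\|\mathbf y\|$. Thus $N$ is a seminorm with $N(\mathbf y)\le2K\|\mathbf y\|_\pi/\sqrt p$, and

$$\omega(\mathbf x)=N(\mathbf x)-N(\Phi\mathbf x)\le N(\mathbf x)-N(\mathbf x^+)+\frac{2K}{\sqrt p}\|\mathbf r\|_\pi.\tag{13}$$

Let $E=\langle\mathbf h,\mathbf x\rangle_\pi+MN(\mathbf x)$, and note that $M(1+2K/\sqrt p)\le3KM/\sqrt p=\mu R$. Combining (11)–(13),

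$$V^+-V+2\alpha\mu W-2\alpha(E-E^+)\le2\alpha\mu R\|\mathbf r\|_\pi-\|\mathbf r\|_\pi^2\le(\alpha\mu R)^2.$$

Dividing by $\mu\alpha$ gives (10) with $e=2E/\mu+R^2/2$. Finally, $4D\le R$ by (4) and (6), so

$$|E|\le M(1+2K/\sqrt p)\|\mathbf x\|_\pi\le\mu RD\le\mu R^2/4.$$

Hence $e\in[0,R^2]$. □

When (10) is used at the last index of a run, the next iterate is defined by one further step of (5), for the analysis only.

### B. Proof of Theorem 1

Here $\mu\alpha(t)=1/t$. Let $S=\sum_{t=1}^T\sqrt t\,W(t)$. Multiply (10) by $\sqrt t$, sum by parts, and drop the nonpositive terms at time $T+1$:

$$\begin{aligned}2S&\le\sum_{t=1}^T\big(t^{3/2}-(t-1)^{3/2}\big)V(t)+\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)e(t)+\sum_{t=1}^T\frac{R^2}{\sqrt t}\\&\le\tfrac32S+3R^2\sqrt T.\end{aligned}$$

The second line uses $t^{3/2}-(t-1)^{3/2}\le\frac32\sqrt t$, $V\le W$, $e\le R^2$, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Thus $S\le6R^2\sqrt T$. By the triangle and Cauchy–Schwarz inequalities,

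$$\|\mathbf x_{\rm av}(T)\|^2\le\frac n{T^2}\Big(\sum_{t=1}^T\sqrt{W(t)}\Big)^2\le\frac{n}{T^2}\cdot2\sqrt T\cdot S\le\frac{12nR^2}{T}.\qquad\square$$

### C. Proof of Theorem 2

Each epoch is a run of (5) with $\mu\alpha(k)=4n/T(k)$. Let $a_k=T(k)\|\mathbf x(k,1)\|_\infty^2$. Using $T(k+1)=2T(k)$ and convexity, and then summing (10) over the $k$th epoch, we get

$$a_{k+1}\le2\sum_{\tau=1}^{T(k)}\|\mathbf x(k,\tau)\|_\infty^2\le\frac{a_k}{4n}+(1+4n)R^2.$$

Since $a_1\le4T_0D^2$ and $(1+4n)/(1-\frac1{4n})\le7n$, it follows that

$$a_{\bar k+1}\le7nR^2+4T_0D^2(4n)^{-\bar k}.$$

Moreover, $T\le T(\bar k+1)=4T_02^{\bar k}$, so $n(4n)^{-\bar k}\le2^{-\bar k}\le4T_0/T$. Therefore

$$\|\mathbf x(\bar k+1,1)\|^2\le\frac{n\,a_{\bar k+1}}{T}\le\frac{7n^2R^2}{T}+\frac{16T_0^2D^2}{T^2}.\qquad\square$$
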